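# Location-Scale Rigidity of Conditional Quantile Models for Financial Returns and Realized Volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear quantile regressions for returns and realized volatility are valued because they appear to be more general than location-scale models. We ask whether a price process with stochastic volatility can generate this extra generality. It cannot if part of the Brownian shock is independent of volatility and the variance of that part is rarely close to zero. A regression on continuous covariates that is correct over any interval of probability levels, however short, is then a location-scale model for returns and a multiplicative error model for realized volatility. This holds with drift, jumps and leverage, at every sampling frequency. Moreover, a heterogeneous quantile autoregression with an intercept cannot be correct at both the daily and a multi-day horizon unless realized volatility is iid. Examples show that neither condition on the price can be dropped. Finally, with one covariate and a variance floor, a return model with specification error $\varepsilon$ departs from location-scale form by at most order $1/\sqrt{\log(1/\varepsilon)}$, and this rate is attained.

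**JEL:** C14, C21, C22, C58

**Keywords:** conditional quantiles, location-scale models, realized volatility, entire functions

## 1 Introduction

The linear quantile regression of Koenker and Bassett (1978) lets a covariate change the shape of a distribution as well as its center and spread. This is a principal argument for its use in risk measurement (Chernozhukov and Umantsev, 2001). Žikeš and Baruník (2013) bring the argument to high-frequency data. They take the logarithmic price to be an Itô semimartingale and specify the quantiles of future returns and realized volatility as linear functions of realized measures and implied volatility. They count freedom from the location-scale class among the advantages of doing so.

The semimartingale and the regressions are, however, two descriptions of the same conditional distribution. This paper asks which linear quantile models such a price process can produce. We impose two conditions on the price. Some part of the day's Brownian shock must be independent of that day's volatility, drift and jumps, and the variance of this part must not be too often close to zero. We obtain four results.

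First, if return quantiles are linear in continuous covariates over some interval of levels, say from 1% to 5%, then the whole conditional distribution is of location-scale form. Conditional skewness and kurtosis are therefore constant. With arbitrary covariates they can take only countably many values.

Second, a linear quantile model for realized volatility must be a multiplicative error model in the sense of Engle (2002). Its coefficient vectors at different levels are proportional. No such restriction applies to quadratic variation. It is created by the measurement error and is present at every finite sampling frequency.

Third, a heterogeneous quantile autoregression with an intercept and nonzero slopes cannot be correct at both the daily and a longer horizon.

Fourth, we determine how much of the restriction on returns survives when the model is only approximately correct. The exact rate is logarithmic, so a visible departure from location-scale form may cost very little in accuracy.

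The familiar restriction on linear quantile models is that the planes must not cross. Yang and Tokdar (2017) parametrize the non-crossing models on a bounded convex domain, and this class is far larger than the location-scale class. Chernozhukov (2005) derives location-scale behavior in the extreme tails from a tail-equivalence assumption. Koenker and Xiao (2002) treat location-scale form as a hypothesis to be tested within the linear model. Hausman et al. (2021) and Su (2026) show how to recover a latent linear quantile model when the response is measured with error. Our question is when the observed response can itself have linear quantiles.

Mathematically, the closest work concerns Gaussian mixtures. On the real line, a segment of quantile functions is a Wasserstein geodesic. Chen, Georgiou and Tannenbaum (2019) illustrate numerically that geodesics leave the class of finite Gaussian mixtures, and Delon and Desolneux (2020, Section 3.2) give an example and conjecture that this usually happens. Lemma 2 below proves a one-dimensional form of their conjecture. It also covers infinite mixtures and linear families of any finite dimension. Barnes et al. (2024) prove a different rigidity theorem, with Gaussian noise in the covariate: the median of a signal given its noisy observation is linear only if the signal is Gaussian. To our knowledge, none of the four results above has appeared before.

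Section 2 introduces the assumptions and two lemmas, and Section 3 applies them to the quantile models. Section 4 examines the role of the assumptions, Section 5 treats approximately correct models, and Section 6 concludes. All proofs are in the Appendix.

## 2 Theoretical Framework

Let the logarithmic price be
$$X_t=X_0+\int_0^t\mu_s\,ds+\int_0^t\sigma_s\,dW_s+J_t,$$
with drift $\mu$, volatility $\sigma$, Brownian motion $W$ and jump part $J$. Fix a date $t$, an information set $\Omega_t$ and an integer $M\ge1$. The next day's intraday returns, daily return and realized variance are
$$\Delta_i=X_{t+i/M}-X_{t+(i-1)/M},\qquad r_{t+1}=\sum_{i=1}^M\Delta_i,\qquad RV_{t+1,M}=\sum_{i=1}^M\Delta_i^2 .$$
Let $\mathbf x_t\in\mathbb R^k$ be an $\Omega_t$-measurable vector whose first entry is one. It may contain realized measures, implied volatility and nonlinear functions of these. We use the following assumptions.

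**(A1)** $dW_s=\rho_s\,dW^{(1)}_s+(1-\rho_s^2)^{1/2}dW^{(2)}_s$ for independent Brownian motions $W^{(1)},W^{(2)}$. The increments of $W^{(2)}$ on $[t,t+1]$ are independent of the $\sigma$-field $\mathcal G$ generated by $\Omega_t$ and the paths of $\mu,\sigma,\rho,J,W^{(1)}$ on $[t,t+1]$.

**(A2)** The variances $V_i=\int_{t+(i-1)/M}^{t+i/M}(1-\rho_s^2)\sigma_s^2\,ds$ are positive, and $\mathbb E[e^{c/V_i}\mid\Omega_t]<\infty$ almost surely for every $c>0$.

**(A3)** No countable union of proper linear subspaces of $\mathbb R^k$ contains $\mathbf x_t$ with probability one.

Assumption A1 allows leverage, common jumps in price and volatility, and arbitrary feedback from earlier days' returns. Assumption A2 holds whenever $(1-\rho^2)\sigma^2$ has a positive lower bound, however small, and the bound may depend on $\Omega_t$. It excludes square-root and lognormal variance processes unless a positive constant is added to them. No moments of returns and no stationarity are required.

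Assumption A3 holds if the law of the nonconstant covariates has a nonzero absolutely continuous part. Jump variation may therefore have an atom at zero. A dummy variable violates A3, but the results then apply to each of its values separately.

Call a real-analytic function $Q:(0,1)\to\mathbb R$ *admissible* if $F(Q(\alpha))=\alpha^2$ for some entire function $F$. The quantile function of any law with an entire distribution function and a positive density is admissible. The square serves only to include realized variance when $M$ is odd.

**Lemma 1.** *Under A1–A2, the conditional quantile functions of $r_{t+1}$, $RV_{t+1,M}^{1/2}$, $RV_{t+1,M}$ and $\log RV_{t+1,M}$ given $\Omega_t$ are almost surely admissible and strictly increasing. The conditional density of $RV_{t+1,M}^{1/2}$ is $y^{M-1}f_0(y)$, where $f_0$ is entire and positive on $[0,\infty)$.*

**Proof.** See Appendix. □

Lemma 1 also holds without A1–A2, for any price process, if prices are recorded with independent iid Gaussian noise of positive variance. So do all the results of Section 3.

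Two functions $Q,\tilde Q$ are of the same *type* if $\tilde Q=c+c'Q$ with $c'\ne0$. For quantile functions, a type is a location-scale family. The next lemma is the main step of the paper.

**Lemma 2.** *A finite-dimensional vector space of real-analytic functions on $(0,1)$ contains admissible functions of at most countably many types.*

**Proof.** See Appendix. □

For example, take two finite mixtures of nondegenerate normal laws that are not of the same type. Distinct points of the Wasserstein geodesic between them have distinct types, so at most countably many of these points are again such mixtures.

## 3 Linear Quantile Regression Models

We say that a response $Y$ *follows a linear quantile model* if
$$q_\alpha(Y\mid\Omega_t)=\boldsymbol\beta(\alpha)'\mathbf x_t\quad\text{almost surely, for each }\alpha\in A,\tag{1}$$
where $A$ is some set of levels with an accumulation point in $(0,1)$. No regularity of $\boldsymbol\beta$ is assumed.

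### 3.1 Models for returns

**Proposition 1.** *Let A1–A2 hold and let $r_{t+1}$ follow a linear quantile model.*

*(i) Outside a null set, the conditional distributions of $r_{t+1}$ belong to countably many types.*

*(ii) If A3 also holds, there are vectors $\boldsymbol\delta,\boldsymbol\gamma$ and a variable $\zeta_{t+1}$ independent of $\Omega_t$ such that $\boldsymbol\gamma'\mathbf x_t>0$ and*
$$r_{t+1}=\boldsymbol\delta'\mathbf x_t+(\boldsymbol\gamma'\mathbf x_t)\,\zeta_{t+1},\qquad \boldsymbol\beta(\alpha)=\boldsymbol\delta+\boldsymbol\gamma\,q_\alpha(\zeta_{t+1})\quad(\alpha\in A).$$
*If $\mathbb E[r_{t+1}\mid\Omega_t]=0$, one can take $\boldsymbol\delta=\mathbf0$.*

**Proof.** See Appendix. □

Thus downside semivariance cannot make returns more negatively skewed, and jump variation cannot raise their kurtosis, within a correct linear model. By part (i), adding finitely many polynomial or spline terms does not allow skewness to vary continuously either.

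The proposition also applies to the CAViaR model of Engle and Manganelli (2004),
$$q_{t+1}(\alpha)=\beta_1(\alpha)+\beta_2(\alpha)q_t(\alpha)+\beta_3(\alpha)|r_t| .$$
Suppose that it is correct for $\alpha\in A$ and that A1–A2 hold each day. Given $\Omega_{t-1}$, it is a linear model in $(1,|r_t|)$, and $|r_t|$ has a density. Part (ii), applied conditionally, makes $\beta_3$ an affine function of the innovation quantile. If $\beta_3$ is not constant on $A$, it therefore determines the type of the conditional distribution, whatever the history.

### 3.2 Models for realized volatility

**Proposition 2.** *Let A1–A3 hold and let $Y$ follow a linear quantile model.*

*(i) If $Y$ is $RV_{t+1,M}^{1/2}$ or $RV_{t+1,M}$, then*
$$Y=(\boldsymbol\gamma'\mathbf x_t)\,\zeta_{t+1},\qquad\boldsymbol\beta(\alpha)=\boldsymbol\gamma\,q_\alpha(\zeta_{t+1})\quad(\alpha\in A),$$
*with $\zeta_{t+1}>0$ independent of $\Omega_t$.*

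*(ii) If $Y=\log RV_{t+1,M}$, then $Y=\boldsymbol\delta'\mathbf x_t+\zeta_{t+1}$ with $\zeta_{t+1}$ independent of $\Omega_t$. The slopes do not depend on $\alpha$.*

**Proof.** See Appendix. □

Quadratic variation obeys no such restriction. Set $\rho=J=0$, hold $\sigma$ constant during the day, and draw its value from any linear quantile model that is bounded away from zero. Then A1–A2 hold, and the square root of the day's quadratic variation follows that model. The measurement error thus matters for specification even when the target is realized volatility at a fixed frequency, as in a variance swap.

Part (i) permits slopes that increase with $\alpha$, but all coefficients must increase by the same factor. In the HARQ1 model of Žikeš and Baruník (2013) for the S&P 500, the coefficient on the daily lag rises from 0.37 to 0.78 between the median and the 95% level. The intercept moves from 0.08 to 0.05, and the monthly coefficient from 0.16 to 0.12. These last two coefficients are imprecisely estimated, and we do not claim a rejection. Under A1–A3, however, a significant failure of proportionality would reject the linear model itself.

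### 3.3 Multi-day forecasts

Write $Y_t=RV_{t,M}^{1/2}$ and let $\mathbf x_t=(1,Y_t,\dots,Y_{t-p+1})'$. Model (1) for $Y_{t+1}$ is then the quantile autoregression of Koenker and Xiao (2006). The heterogeneous version, with daily, weekly and monthly averages, is a special case. A direct $h$-day forecast applies (1) to
$$Y^{(h)}_t=N(Y_{t+1},\dots,Y_{t+h}),$$
where $N$ is a norm on $\mathbb R^h$. This covers both average daily volatility and $h$-day realized volatility.

**Proposition 3.** *Let $(\Omega_t)$ be a filtration to which $(Y_t)$ is adapted, and let A1–A2 hold each day. Suppose that $Y_{t+1}$ follows the same linear quantile model for all $t\ge p$, with an intercept that is nonzero at some level in $A$. If $Y_t^{(h)}$ follows a linear quantile model for some $h\ge2$ and $t\ge p$, then all the daily slopes vanish and $(Y_s)_{s>p}$ is iid.*

**Proof.** See Appendix. □

The intercept condition excludes the geometric random walk $Y_{t+1}=Y_t\zeta_{t+1}$, whose quantiles are linear at every horizon. The result is a quantile counterpart of the fact that strong GARCH models are not closed under temporal aggregation (Drost and Nijman, 1993).

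## 4 Role of the Assumptions

Without A1, Proposition 1 fails even if volatility is bounded above and below. Let $\mu=J=0$, let $v_t$ be uniform on $[1,2]$, and set
$$\sigma_{t+s}=v_t+\tfrac12e^{-(1-s)/2}\cos(W_{t+s}-W_t),\qquad 0\le s\le1 .$$
Itô's formula gives $r_{t+1}=v_tZ+\frac12\sin Z$ with $Z=W_{t+1}-W_t$. Writing $z_\alpha$ for the standard normal quantile, the conditional quantiles are $\frac12\sin z_\alpha+v_tz_\alpha$. They are linear in $v_t$, and their type changes with $v_t$.

Assumption A2 is sharp in the sense that no single value of $c$ is enough. Let $R_\alpha$ be the $\alpha$-quantile of the square root of a $\chi^2_M$ variable.

**Proposition 4.** *Fix $M\ge1$ and $c>0$, and let $v_t$ be uniform on $[0,\frac12]$. There is a continuous martingale price with bounded volatility that satisfies A1 with $\rho=0$, has $\mathbb E e^{c/V_i}<\infty$, and for some constant $\kappa>0$ has*
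$$q_\alpha(RV_{t+1,M}^{1/2}\mid\Omega_t)=\kappa\,(R_\alpha-v_t\arctan R_\alpha),\qquad0<\alpha<1 .$$
*For $M=1$, its return quantiles are $\kappa(z_\alpha-v_t\arctan z_\alpha)$.*

**Proof.** See Appendix. □

## 5 Specification Error Problem

Quantile regressions are often regarded as approximations (Angrist, Chernozhukov and Fernández-Val, 2006). We therefore ask how far an almost correct model can depart from location-scale form.

Suppose that A1 holds and that $\sum_iV_i$ has a positive constant lower bound, which we scale to one. Every conditional quantile function of the return then lies in the set $\mathcal N$ of quantile functions of $Y+Z$, where $Y$ is arbitrary and $Z$ is an independent standard normal variable. Each member of $\mathcal N$ arises in this way, for instance from an unobserved drift.

Consider one covariate, scaled to $v\in[-1,1]$, and the model $a(\alpha)+vb(\alpha)$. Call the model *$\varepsilon$-accurate* if, for every $v\in[-1,1]$, the function $a+vb$ is nondecreasing and
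$$\int_0^1|a+vb-Q_v|\,d\alpha\le\varepsilon\quad\text{for some }Q_v\in\mathcal N .$$
Location-scale form means that $b$ is an affine function of $a$.

**Proposition 5.** *(i) For each $K$ there is a constant $C$ with the following property. If a model is $\varepsilon$-accurate, $0<\varepsilon\le\frac12$, and $a(\frac34)-a(\frac14)\le K$, then for some $c_0,c_1$,*
$$|b(\alpha)-c_0-c_1a(\alpha)|\le C\,\frac{1+|a(\alpha)-a(\frac12)|^3}{\sqrt{\log(1/\varepsilon)}},\qquad0<\alpha<1.\tag{2}$$

*(ii) There is $c>0$ such that, for every small $\varepsilon$, some $\varepsilon$-accurate model with $a(\frac34)-a(\frac14)\le6$ satisfies*
$$\inf_{c_0,c_1}\ \max_{\alpha\in\{1/4,\,1/2,\,3/4\}}|b(\alpha)-c_0-c_1a(\alpha)|\ge\frac c{\sqrt{\log(1/\varepsilon)}} .$$

**Proof.** See Appendix. □

A departure of small size $\delta$ at the quartiles thus forces an error of at least $e^{-C/\delta^2}$, and it can be achieved with an error of $e^{-c/\delta^2}$. Propositions 1 and 5 are therefore compatible with good forecasting performance by regressions that are not of location-scale form. The same logarithmic rate appears in Sapogov's (1951) stability theorem for Cramér's decomposition of the normal law.

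## 6 Conclusion

For a broad class of stochastic volatility processes, correctly specified linear quantile models are location-scale models for returns and scale models for realized volatility. Evidence that a covariate changes the shape of either distribution is then also evidence that the linear specification is only an approximation. This favors inference that is robust to misspecification, especially when several horizons are fitted.

The exact results require infinitely many probability levels. They do not restrict a model that is asserted at a few levels only. We have also determined the approximation rate only for returns with one covariate.

## A Proofs

**Proof of Lemma 1.** Given $\mathcal G$, the $\Delta_i$ are independent normal variables with variances $V_i$ and some means $m_i$. Their joint density given $\Omega_t$ is
$$p(z)=\mathbb E\Big[\prod_{i=1}^M(2\pi V_i)^{-1/2}e^{-(z_i-m_i)^2/(2V_i)}\ \Big|\ \Omega_t\Big],$$
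computed with a regular conditional law of $(m_i,V_i)_{i\le M}$. For $|\operatorname{Im}z_i|\le R$, the product is bounded in modulus by $\prod_iV_i^{-1/2}e^{R^2/(2V_i)}$, which is integrable by A2 and Hölder's inequality. Hence $p$ is entire on $\mathbb C^M$ and positive on $\mathbb R^M$. The same argument with $\sum m_i$ and $\sum V_i$ gives $r_{t+1}$ a positive entire density, and so an entire distribution function. Under Gaussian observation noise, both facts follow instead by convolution with a nondegenerate normal density.

Polar coordinates give the density $y^{M-1}f_0(y)$ for $RV^{1/2}_{t+1,M}$, where $f_0(y)=\int_{|u|=1}p(yu)\,dS(u)$ is even and entire. The distribution function is therefore $y^MG(y^2)$ for $y>0$, with $G$ entire. On their supports, the squared distribution functions of $RV^{1/2}$, $RV$ and $\log RV$ equal
$$y^{2M}G(y^2)^2,\qquad y^MG(y)^2,\qquad e^{My}G(e^y)^2,$$
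which are entire. All four densities are positive and analytic in the interior of their supports, so the quantile functions are strictly increasing and real-analytic. □

**Proof of Lemma 2.** Step 2 below is modeled on the primitive element theorem. It uses the equivalence relations defined by holomorphic functions, a device also used by Eremenko and Rubel (1996).

Suppose the lemma is false. Among the spaces that contain the constants and uncountably many admissible types, choose one, $\mathcal V$, of minimal dimension $d+1$. Then $d\ge2$. Let $\mathcal S\subset\mathcal V$ contain one admissible function of each type. By minimality:

(∗) A proper subspace of $\mathcal V$ containing the constants contains only countably many members of $\mathcal S$.

*Step 1: a common Riemann surface.* Choose a basis $1,Q_1,\dots,Q_d$ of $\mathcal V$ with $Q_j\in\mathcal S$, and entire functions $F_j$ with $F_j(Q_j(\alpha))=\alpha^2$. The closed analytic set
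$$\{z\in\mathbb C^d:F_1(z_1)=\dots=F_d(z_d)\}$$
contains the arc $\alpha\mapsto(Q_1(\alpha),\dots,Q_d(\alpha))$. Since $F_j'(Q_j(\alpha))\neq0$, the set is a smooth complex curve along this arc. Consider the irreducible component containing the arc. By the normalization theorem for analytic curves (Chirka, 1989), it is the image of a connected Riemann surface $\Gamma$ under a proper holomorphic map $\psi:\Gamma\to\mathbb C^d$ that is biholomorphic over the smooth points. In particular, $\psi$ is injective outside a countable set.

Put $u=F_1\circ\psi_1$, which is nonconstant. For $Q=c_0+\sum c_jQ_j\in\mathcal V$, put $\hat Q=c_0+\sum c_j\psi_j$. If $F$ is entire and $F(Q(\alpha))=\alpha^2$, then
$$F\circ\hat Q=u\quad\text{on }\Gamma,\tag{3}$$
because the two sides agree on the lifted arc.

*Step 2: $\hat Q$ is injective for all but countably many $Q\in\mathcal S$.* Fix a countable base of open sets for $\Gamma$. Let $Q\in\mathcal S$, and suppose $\hat Q(p)=\hat Q(p')$ with $p\ne p'$. The map $\hat Q$ is open and $u$ has countably many critical points. We may therefore move $p$ and $p'$ slightly, preserving the equality, so that $p'$ is not critical for $u$.

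Choose disjoint basic sets $D\ni p$ and $D'\ni p'$ such that $u$ is injective on $D'$ and $\hat Q(D)\subset\hat Q(D')$. For each $q\in D$ there is $q'\in D'$ with $\hat Q(q')=\hat Q(q)$, and (3) gives $u(q')=u(q)$. Thus
$$\phi=(u|_{D'})^{-1}\circ u:D\to D'$$
is well defined and satisfies $\hat Q\circ\phi=\hat Q$.

The map $\phi$ depends only on the pair $(D,D')$. The functions $P\in\mathcal V$ with $\hat P\circ\phi=\hat P$ form a subspace containing the constants. This subspace is proper, since otherwise $\psi\circ\phi=\psi$ on $D$, whereas $\psi$ is injective outside a countable set. There are countably many pairs $(D,D')$, so (∗) proves the claim.

*Step 3: two injective members have the same type.* By Step 2 and (∗), there is a basis $1,P_1,\dots,P_d$ with $P_j\in\mathcal S$ and every $\hat P_j$ injective. Let $G_j$ be the corresponding entire functions. Identify $\Gamma$ with the plane domain $O=\hat P_1(\Gamma)$, and put $g_j=\hat P_j\circ\hat P_1^{-1}$. Each $g_j$ is injective. The map $(g_1,\dots,g_d)$ is proper on $O$, because $(\hat P_1,\dots,\hat P_d)$ is an invertible affine image of $\psi$.

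Fix $z_0\in O$ and define
$$H(z)=\prod_{j=1}^d\frac1{g_j(z)-g_j(z_0)},\qquad z\in O\setminus\{z_0\}.$$
Each factor is bounded outside a neighborhood of $z_0$, since $g_j$ is open and injective. Properness gives $\max_j|g_j(z)|\to\infty$ as $z\to\partial O$, so $H\to0$ there. Extend $H$ by zero to $\mathbb C\setminus\{z_0\}$. Radó's theorem states that a continuous function which is holomorphic off its zero set is holomorphic (Rudin, 1987, Chapter 12). Hence $\mathbb C\setminus O$ is discrete.

An injective holomorphic function has no essential isolated singularity. So $g_2$ extends meromorphically to $\mathbb C$, remains injective by the open mapping theorem, and is a Möbius transformation. By (3), $G_2\circ g_2=G_1$. If $g_2$ had a finite pole, then $G_2=G_1\circ g_2^{-1}$ would be bounded near infinity and hence constant, which it is not. Therefore $g_2$ is affine. This makes $P_1$ and $P_2$ of the same type, a contradiction. □

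**Proof of Proposition 1.** Write $Q_\omega$ for the conditional quantile function at the outcome $\omega$. Choose a countable set $A_0\subset A$ with an accumulation point in $(0,1)$. Let $E$ be an event of probability one on which Lemma 1 holds and (1) holds for all $\alpha\in A_0$.

Choose $\omega_1,\dots,\omega_m\in E$ such that the $\mathbf x_t(\omega_j)$ form a basis of the span of $\mathbf x_t(E)$. If $\omega\in E$ and $\mathbf x_t(\omega)=\sum c_j\mathbf x_t(\omega_j)$, then the analytic function $Q_\omega-\sum c_jQ_{\omega_j}$ vanishes on $A_0$, and hence everywhere. So there is a real-analytic $\tilde{\boldsymbol\beta}$ with
$$Q_\omega(\alpha)=\tilde{\boldsymbol\beta}(\alpha)'\mathbf x_t(\omega),\qquad 0<\alpha<1,\ \omega\in E.\tag{4}$$
Lemma 2 now gives (i).

For each type that occurs, choose a representative $Q$ among the $Q_\omega$ and consider the subspace $\{\mathbf x:\tilde{\boldsymbol\beta}'\mathbf x\in\operatorname{span}(1,Q)\}$. These countably many subspaces cover $\mathbf x_t(E)$, so by A3 one of them is $\mathbb R^k$. For that $Q$ we have $\tilde{\boldsymbol\beta}=\boldsymbol\delta+\boldsymbol\gamma Q$. Strict monotonicity gives $\boldsymbol\gamma'\mathbf x_t>0$. The variable $\zeta_{t+1}=(r_{t+1}-\boldsymbol\delta'\mathbf x_t)/\boldsymbol\gamma'\mathbf x_t$ has the nonrandom conditional quantile function $Q$, so it is independent of $\Omega_t$. Assumption A3 also gives $\boldsymbol\beta=\tilde{\boldsymbol\beta}$ on $A$.

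If the conditional mean of $r_{t+1}$ is zero, center $\zeta_{t+1}$ and adjust $\boldsymbol\delta$ accordingly. Then $\boldsymbol\delta'\mathbf x_t=0$ almost surely, so $\boldsymbol\delta=\mathbf 0$. □

**Proof of Proposition 2.** The preceding argument gives $Q_\omega=\boldsymbol\delta'\mathbf x_t+(\boldsymbol\gamma'\mathbf x_t)Q$, where $Q$ is one of the $Q_\omega$. Let $\alpha\downarrow0$ and use the density in Lemma 1. In case (i) every $Q_\omega(\alpha)$ tends to zero, so $\boldsymbol\delta'\mathbf x_t=0$. In case (ii) every $Q_\omega(\alpha)/\log\alpha$ tends to $2/M$, so $\boldsymbol\gamma'\mathbf x_t=1$. By A3, these identities give $\boldsymbol\delta=\mathbf0$ and $\boldsymbol\gamma=(1,0,\dots,0)'$, respectively. □

**Proof of Proposition 3.** By Lemma 1, $(Y_t,\dots,Y_{t-p+1})$ has a positive density on $(0,\infty)^p$. Thus A3 holds, and Proposition 2 gives
$$Y_{t+1}=\Big(\gamma_0+\sum_{i=1}^p\gamma_iY_{t+1-i}\Big)\zeta_{t+1}.$$
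Normalize $\zeta_{t+1}$ so that its quantile equals one at a level where the intercept is nonzero. Then $\boldsymbol\gamma$ does not depend on $t$. Neither does the law of $\zeta_{t+1}$, whose analytic quantile function is determined on $A$. Positivity of the scale gives $\gamma_0>0$ and $\gamma_i\ge0$. The innovation density is $y^{M-1}f_0(y)$, with $f_0$ entire and positive on $[0,\infty)$.

Set $\gamma_i=0$ for $i>p$, and define
$$\ell_j=\gamma_0+\sum_{i\ge j}\gamma_iY_{t+j-i},\qquad s_j(y)=\ell_j+\sum_{1\le i<j}\gamma_iy_{j-i}.$$
The conditional density of $(Y_{t+1},\dots,Y_{t+h})$ is
$$g(y)=\prod_{j=1}^hy_j^{M-1}s_j(y)^{-M}f_0\big(y_j/s_j(y)\big).$$
Since $s_j\ge\gamma_0$, this expression is analytic near the closed positive orthant. The conditional distribution function of $Y^{(h)}_t$ at $z>0$ is
$$z^h\int_{u\ge0,\ N(u)\le1}g(zu)\,du .$$
It is analytic in $z$, and polar coordinates show that its derivative is positive. As $z\downarrow0$, it is asymptotic to a nonrandom positive multiple of $z^{hM}\prod_j\ell_j^{-M}$. The conditional quantile function is therefore real-analytic, and
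$$\alpha^{-1/(hM)}q_\alpha(Y_t^{(h)}\mid\Omega_t)\longrightarrow c\,(\ell_1\cdots\ell_h)^{1/h}\qquad(\alpha\downarrow0)$$
for a constant $c>0$.

The derivation of (4) used only analyticity, so the left side is linear in $\mathbf x_t$ for every $\alpha$. The values of $\mathbf x_t$ span $\mathbb R^{p+1}$, so the limit is linear too. Hence $\ell_1\cdots\ell_h=\ell^h$ as polynomials in the lags, for some affine $\ell$. By unique factorization the $\ell_j$ are proportional. They share the constant term $\gamma_0>0$, so they are equal. Comparing $\ell_1$ with $\ell_2$ gives $\gamma_i=\gamma_{i+1}$ for all $i\ge1$, and so every slope is zero. □

**Proof of Proposition 4.** Fix $v\in[0,\frac12]$, let $R^2$ be $\chi^2_M$, and let $y(x)$ be the inverse of $y\mapsto y-v\arctan y$. Put $\theta(s)=y(\sqrt s)^2$. If $c_Mx^{M-1}e^{-x^2/2}$ is the density of $R$, then the density of $R-v\arctan R$ is $c_Mx^{M-1}\Psi(\theta(x^2))$, where
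$$\Psi(s)=e^{-s/2}\Big(1-v\int_0^1\frac{du}{1+u^2s}\Big)^{1-M}\Big(1-\frac v{1+s}\Big)^{-1}.$$
Expanding in geometric series shows that $\Psi$ is completely monotone.

The principal arctangent maps the right half-plane into itself and preserves the sign of the imaginary part. So do the iterates $y_0(x)=x$, $y_{n+1}(x)=x+v\arctan y_n(x)$. They form a normal family and converge to $y$ on $(0,\infty)$ by contraction, so they converge throughout the half-plane. Hence $\theta$ extends holomorphically to $\mathbb C\setminus(-\infty,0]$, with $\operatorname{Im}s\cdot\operatorname{Im}\theta(s)\ge0$ and $\theta(0+)=0$. A nonnegative function with these properties is a Bernstein function, and a completely monotone function of a Bernstein function is completely monotone (Schilling, Song and Vondraček, 2012, Theorems 6.2 and 3.7). Bernstein's theorem now gives
$$\Psi(\theta(s))=\int_{(0,\infty)} e^{-\lambda s/2}\,\nu_v(d\lambda)$$
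for a finite measure $\nu_v$. There is no mass at zero because the left side vanishes as $s\to\infty$.

The density of $R/\sqrt\lambda$ is $c_M\lambda^{M/2}x^{M-1}e^{-\lambda x^2/2}$. It follows that $\lambda^{-M/2}\nu_v(d\lambda)$ is a probability law. If $\Lambda$ has this law and is independent of $R$, then $R/\sqrt\Lambda$ is distributed as $R-v\arctan R$. The latter lies between $0$ and $R$, so $\mathbb E\Lambda^{-n}\le1$ for all $n$, and hence $\Lambda\ge1$.

The function $y$ is odd and holomorphic near zero, uniformly in $v$. Thus $\Psi\circ\theta$ is holomorphic and bounded on a fixed disc about zero. Cauchy's estimates give $\int\lambda^n\nu_v(d\lambda)\le C^{n+1}n!$, so $\sup_v\mathbb Ee^{c_0\Lambda}<\infty$ for some $c_0>0$.

Given $\Omega_t$, draw $\Lambda$ from this law with $v=v_t$, independently of the day's Brownian increments. Set $\mu=J=0$ and $\sigma_s=\kappa\sqrt{M/\Lambda}$ during the day, where $\kappa^2\ge c/c_0$. Then $V_i=\kappa^2/\Lambda$, and $RV_{t+1,M}^{1/2}$ is conditionally distributed as $\kappa R/\sqrt\Lambda$. The statement about returns follows by symmetry. □

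**Proof of Proposition 5(i).** Since $a+b$ and $a-b$ are nondecreasing, $b=B\circ a$ for a 1-Lipschitz function $B$ on $\mathbb R$. Write $\varepsilon=e^{-3L^2}$. For bounded $L$, the Lipschitz property gives (2), so we assume that $L$ is large. Constants below depend only on $K$.

Let $U$ be $a$ evaluated at a uniform random level, and put $\phi(\xi,\eta)=\mathbb Ee^{i\xi U+i\eta B(U)}$. Accuracy at $v=\eta/\xi$ gives
$$|\phi(\xi,\eta)|\le e^{-\xi^2/2}+\varepsilon|\xi|\qquad(|\eta|\le|\xi|).\tag{5}$$
We will approximate $e^{i\eta B}$ by a ratio of entire functions and show that its zeros and poles nearly cancel.

*Step 1: entire approximations.* Let $\tau=e^{-L^2}$, and let $k$ be the $N(0,\tau^2)$ density. For $|\eta|\le L$, define
$$g_\eta(z)=\frac1{2\pi}\int_{-L}^Le^{-i\xi z}\phi(\xi,\eta)e^{-\tau^2\xi^2/2}\,d\xi .$$
The bound $|\phi|\le1$ and (5) give, respectively,
$$|g_\eta(z)|\le Le^{L|\operatorname{Im}z|},\qquad|g_0(z)|\le e^{(\operatorname{Im}z)^2/2}.\tag{6}$$
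For real $x$, the same integral over the whole line equals $\mathbb E[k(x-U)e^{i\eta B(U)}]$. By (5), it differs from $g_\eta(x)$ by at most $e^{-L^2/2}$. Splitting at $|x-U|=\sqrt\tau$ also gives
$$\mathbb E\big[k(x-U)\,|e^{i\eta B(U)}-e^{i\eta B(x)}|\big]\le L\sqrt\tau\,\mathbb Ek(x-U)+2k(\sqrt\tau).$$
Since $\mathbb Ek(x-U)\le2$, we obtain
$$|g_\eta(x)-e^{i\eta B(x)}g_0(x)|\le e^{-L^2/3},\qquad x\in\mathbb R.\tag{7}$$

Thus $g_\eta g_{-\eta}-g_0^2$ is bounded by $3e^{-L^2/3}$ on $\mathbb R$. It has exponential type at most $2L$, so the Phragmén–Lindelöf principle gives
$$|g_\eta(z)g_{-\eta}(z)-g_0(z)^2|\le3e^{-L^2/3+2L|\operatorname{Im}z|}\le e^{-L^2/4}\qquad(|z|\le L/30).$$
Let $\mathcal E=\{z:|g_0(z)|\le e^{-L^2/10}\}$. Together with (6), the last bound implies
$$\big|\log|g_\eta(z)|\big|\le L^2\qquad(|z|\le L/30,\ z\notin\mathcal E).\tag{8}$$
In particular, all zeros of $g_\eta$ in that disc lie in $\mathcal E$.

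*Step 2: the set $\mathcal E$ is small.* We have $\mathbb P(|U-a(\frac12)|\le K)\ge\frac12$. Averaging $\mathbb Ek(x-U)$ over $x$ therefore yields a point $x_0$ within $K+1$ of $a(\frac12)$ at which $g_0(x_0)\ge c$. Translate $U$ so that $x_0=0$.

We use Cartan's minimum modulus theorem (Levin, 1980, Chapter I, Theorem 11). If $f$ is entire, $f(0)=1$ and $0<\vartheta<3e/2$, then
$$\log|f(z)|\ge-\Big(2+\log\frac{3e}{2\vartheta}\Big)\log\max_{|w|=2er}|f(w)|$$
for $|z|\le r$, outside discs whose radii sum to at most $4\vartheta r$. Apply this to $g_0/g_0(0)$, using (6). For a sufficiently small constant $\kappa\le1/60$ and every $1\le r\le4\kappa L$, the set $\mathcal E\cap\{|z|\le r\}$ is covered by discs of total diameter at most
$$Cre^{-cL^2/r^2}<r/4.\tag{9}$$
Taking $r=2\kappa L$, we find $R\in[\kappa L,2\kappa L]$ such that the circle $|z|=R$ misses $\mathcal E$.

*Step 3: the zeros barely move.* By (8) and the argument principle, the number $n$ of zeros of $g_\eta$ in $|z|<R$ is the same for all $\eta\in[0,L]$. Jensen's formula for $g_0$ gives $n\le CL^2$. The zeros vary continuously as an unordered tuple, so they can be labeled as continuous paths $w_j(\eta)$ (Kato, 1976, Theorem II.5.2).

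Put $r_j=\max(|w_j(0)|,L^{2/3})$. The path $w_j$ stays in $\mathcal E$. While it remains in $|z|\le2r_j$, (9) limits its displacement to less than $r_j/2$, so it never leaves that disc. Consequently,
$$|w_j(\eta)-w_j(0)|\le Cr_je^{-cL^2/r_j^2}<r_j/2.\tag{10}$$

On $|z|\le R$, write
$$\frac{g_\eta(z)}{g_0(z)}=e^{H_\eta(z)}\prod_{j=1}^n\frac{z-w_j(\eta)}{z-w_j(0)},\tag{11}$$
where $H_\eta$ is holomorphic, continuous in $\eta$, and zero for $\eta=0$. The average of $\big|\log(|z-w|/R)\big|$ over $|z|=R$ is bounded uniformly in $|w|<R$. By (8), the average of $|\operatorname{Re}H_L|$ over this circle is therefore at most $CL^2$. The Schwarz integral formula gives
$$|H_L''(z)|\le CL^2/R^2\le C\qquad(|z|\le R/2).$$

*Step 4: conclusion.* Let $I=[-\sqrt L,\sqrt L]$, and call $j$ *far* if $|w_j(0)|>L^{2/3}$. For far $j$ and $x\in I$, (10) shows that the $j$th factor in (11) is within distance less than one of $1$. Let $\lambda_{j,\eta}(x)$ be its principal logarithm. By (10) again,
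$$|\lambda_{j,L}''(x)|\le Cr_j^{-2}e^{-cL^2/r_j^2}\le C/L^2 .$$
Since $n\le CL^2$, the function
$$\tilde B=L^{-1}\operatorname{Im}\Big(H_L+\sum_{j\text{ far}}\lambda_{j,L}\Big)$$
satisfies $|\tilde B''|\le C/L$ on $I$.

Call $x\in I$ *regular* if $x\notin\mathcal E$ and $|x-w_j(0)|\ge L^{-4}$ for all $j$. By (9), the other points of $I$ have total length less than $1/L$. At regular points, (10) shows that the product of the factors that are not far is $1+o(1)$ as $L\to\infty$, uniformly in $x$ and $\eta$. Combining (7) and (11) gives
$$\exp\Big(H_\eta(x)+\sum_{j\text{ far}}\lambda_{j,\eta}(x)-i\eta B(x)\Big)=1+o(1),$$
with the same uniformity. The exponent is continuous in $\eta$ and vanishes at $\eta=0$, so it is $o(1)$. Taking $\eta=L$ gives $|B(x)-\tilde B(x)|\le1/L$.

Let $\ell$ be the tangent line of $\tilde B$ at zero. At regular points,
$$|B(x)-\ell(x)|\le C(1+x^2)/L .$$
Using regular points near $0$ and $1$, we see that the slope of $\ell$ is at most 2 in absolute value. Thus $B-\ell$ is 3-Lipschitz, and the bound extends to all of $I$. Outside $I$, we have $|B(x)-\ell(x)|\le C|x|\le C|x|^3/L$. Undoing the translation gives (2). □

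**Proof of Proposition 5(ii).** For small $\delta>0$, take
$$a(\alpha)=4z_\alpha,\qquad b(\alpha)=\frac{1-\cos(\delta z_\alpha)}\delta .$$
The second difference $b(\frac14)-2b(\frac12)+b(\frac34)$ is asymptotic to $\delta z_{3/4}^2$, whereas that of any affine function of $a$ is zero. It therefore suffices to show that the model is $e^{-c/\delta^2}$-accurate. We construct an approximate deconvolution and verify that it is almost nonnegative. All bounds are uniform in $|v|\le1$.

Let $T(w)=4w+v(1-\cos w)$, so that $a+vb$ is the quantile function of $T(\delta Z)/\delta$. On $|\operatorname{Im}w|\le\frac12$ we have $\operatorname{Re}T'>2$. Hence $S=T^{-1}$ extends holomorphically to $|\operatorname{Im}w|\le1$, with $|S'|\le\frac12$. Also $|S(x)|\ge|x|/5$ for real $x$. These bounds give $\operatorname{Re}\big[S(x+it)^2\big]\ge x^2/50-t^2/2$ for $|t|\le1$.

Let $\varphi$ be the $N(0,\delta^2)$ density. The density $f=S'\varphi(S)$ of $T(\delta Z)$ thus satisfies
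$$|f(x+it)|\le\delta^{-1}\exp\{(t^2/4-x^2/100)/\delta^2\},\qquad|t|\le1.\tag{12}$$
For a small constant $r_0$ chosen below, define the real-valued function
$$p(y)=\int_{-r_0}^{r_0}f(y+it)\varphi(t)\,dt .$$
Then $(p*\varphi)(x)$ is the integral of $f(x+s+it)\varphi(s)\varphi(t)$ over the strip $|t|\le r_0$. By the mean value property, the disc $s^2+t^2\le r_0^2$ contributes exactly $(1-e^{-r_0^2/(2\delta^2)})f(x)$. Write $\|g\|=\int(1+|x|)|g(x)|\,dx$. Bounding the rest of the strip, and $p$ itself, by (12), we obtain
$$\|p*\varphi-f\|\le Ce^{-r_0^2/(4\delta^2)},\qquad|p(y)|\le C\delta^{-1}e^{-y^2/(100\delta^2)}.\tag{13}$$

We next show that $p(y)>0$ for $|y|\le r_0/10$. With $\Theta(w)=(w-y)^2-S(w)^2$,
$$p(y)=\frac1{2\pi i\delta^2}\int_{y-ir_0}^{y+ir_0}S'(w)e^{\Theta(w)/(2\delta^2)}\,dw .$$
The function $\Theta''$ does not depend on $y$ and equals $15/8$ at zero. Choose $r_0<\frac12$ so that $|\Theta''-15/8|\le1/8$ on $|w|\le2r_0$. Since $\Theta'(0)=-2y$, there is a real critical point $w_y$ with $|w_y|\le2|y|$. Within this disc, Taylor's formula gives
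$$\operatorname{Re}\Theta(w_y+s+it)\le\Theta(w_y)+s^2-\tfrac78t^2 .$$
Move the contour to the vertical segment through $w_y$. On the two horizontal connecting segments, $\operatorname{Re}\Theta\le\Theta(w_y)-r_0^2/2$. Laplace's method on the vertical segment then yields
$$p(y)=\delta^{-1}e^{\Theta(w_y)/(2\delta^2)}\Big(\frac{S'(w_y)}{\sqrt{\pi\Theta''(w_y)}}+o(1)\Big),$$
uniformly in $y$. This is positive for small $\delta$.

By (13), the negative part of $p$ has norm at most $e^{-c/\delta^2}$. Moreover, $\|p\|\le C$ and $\int p=1+O(e^{-c/\delta^2})$. After decreasing $c$, the probability density $\tilde p=p^+/\int p^+$ therefore satisfies $\|\tilde p*\varphi-f\|\le e^{-c/\delta^2}$. This norm bounds the $L^1$ distance between the corresponding quantile functions. Dividing both random variables by $\delta$ turns $\varphi$ into the standard normal density, and the resulting factor $1/\delta$ is absorbed by decreasing $c$ once more. □
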